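# When Does the Innovation-Saturated Kalman Filter Reacquire a Lost State?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The innovation-saturated extended Kalman filter (IS-EKF) of Fang, Haile and Wang shrinks its saturation bounds when innovations are large. A large estimation error therefore switches off the correction that would remove it. This paper asks whether the filter finds the state again, for a detectable linear discrete-time plant with nondegenerate Gaussian noises and bounded i.i.d. outliers. Suppose first that the outliers are symmetric or absent, and that on a marginal plant every sensor sees a non-decaying mode. Then, for every tuning, the error almost surely keeps returning arbitrarily close to zero if the plant is power bounded with at most two unit-circle eigenvalues. Otherwise it almost surely tends to infinity. For a planar random-walk plant with pairwise non-parallel sensors, we give a necessary and sufficient criterion without the symmetry assumption. When the two coordinates have correlated process noises and are measured directly with independent Gaussian noises, arbitrarily rare and small one-sided outliers can cause permanent loss. Reversing their sign on one sensor restores reacquisition.

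**Index Terms**—Kalman filter, innovation saturation, measurement outlier, recurrence, loss of lock.

## I. Introduction

A Kalman filter gives each measurement an influence proportional to its innovation, so one outlier can move the estimate arbitrarily far. The IS-EKF [1] clips each component of the innovation at an adaptive bound. Its distinctive feature is a two-layer update of that bound, in which a running sum $\varepsilon$ of squared innovations enters through $\varepsilon\mathrm e^{-\varepsilon}$. A burst of outliers thus drives the bound toward zero. A large estimation error does the same, and the Riccati recursion, which ignores the saturation, does not compensate. Process noise will sooner or later produce such an error. Does the filter then find the state again?

*Literature review.* The stability theorems of [1] concern linear plants without noise. The mechanism builds on the stubborn observer [2]. Later filters iterate a fixed saturation [3] or reweight the measurements, with guarantees on the influence of one measurement [4] or on the boundedness of the computed covariance [5]. Chen et al. [6] point out that simple outlier removal fails on marginally stable plants, and they construct a different estimator. We know of no recurrence classification for the error of these filters.

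The closest mathematical results come from probability. For an uncorrected process, the threshold of two dimensions is due to Pólya [7], and for linear diffusions to Erickson [8]. Bogdanskii, Pavlyukevich and Pilipenko [9] show that a lattice walk perturbed on one periodic hyperplane acquires skewness and a sliding drift in the limit. Aryasova and Pilipenko [10] decide when planar Brownian motion with membranes on rays hits the origin, which is the Brownian counterpart of our Theorem 2. These results do not apply to the IS-EKF, whose perturbation has an unbounded memory variable and acts near several intersecting subspaces. We borrow the Lyapunov method for near-critical walks [11], the splitting of Markov chains [12], and the use of a logarithm plus an angular term from reflected Brownian motion [13].

*Statement of contribution.* Under the noise assumptions of Section II-A, we prove three results.

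1. For symmetric outliers, and sensors satisfying Assumption 1, the filter has the recurrence threshold of the uncorrected plant (Theorem 1). The reason is that on marginal plants its corrections add up to at most $k^{1/4+o(1)}$ in $k$ steps.
2. For a planar random walk with pairwise non-parallel sensors and possibly asymmetric outliers, the sign of one number decides between reacquisition and loss (Theorem 2). The critical case is included.
3. For direct measurements with independent Gaussian noises, this criterion reduces to the sign of a product of three factors. If the process noises are correlated, then for every tuning the sign can be made unfavorable by arbitrarily rare and small outliers (Theorem 3 and Corollary 1).

*Organization.* Section II treats symmetric outliers, and Section III treats general outliers in the plane. Section IV applies the criterion to planar localization. Section V concludes.

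*Notation:* The constants $M$, $c>0$ and $\vartheta\in(0,1)$ may change from line to line and do not depend on the initial state. The spectral radius is $\rho(A)$, and $C_i$ is the $i$-th row of $C$. A quantity is *negligible* if it is $O(t^{-j})$ for every $j$, uniformly over the initial states considered, where $t$ is the current time horizon. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The symbol $\tilde O$ hides powers of logarithms. The noises before time $k$ generate $\mathcal F_k$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

## II. IS-EKF under Symmetric Outliers

### A. IS-EKF Architecture

Consider the plant
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+\xi_k,\qquad \xi_k=d_k+v_k,\tag{1}$$
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^p$. Throughout, $(A,C)$ is detectable. The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$, with $Q,R>0$, and the bounded outliers $d_k$ form three independent i.i.d. sequences. Initial values are arbitrary.

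Let $\hat x_k$ be the one-step prediction, $e_k=x_k-\hat x_k$ the error, and $r_k=Ce_k+\xi_k$ the innovation. The filter of [1] reads
$$
\begin{aligned}
\hat x_{k+1}&=A(\hat x_k+K_ku_k), & u_{i,k}&=\mathrm{sat}_{\sqrt{\sigma_{i,k}}}(r_{i,k}),\\
\sigma_{i,k+1}&=\lambda_{1,i}\sigma_{i,k}+\gamma_{1,i}\varphi(\varepsilon_{i,k}), & \varepsilon_{i,k+1}&=\lambda_{2,i}\varepsilon_{i,k}+\gamma_{2,i}r_{i,k}^2 .
\end{aligned}\tag{2}
$$
Here $\varphi(x)=x\mathrm e^{-x}$, $\mathrm{sat}_a$ clips to $[-a,a]$, and $K_k$ is the usual Kalman gain. A *tuning* is any choice of $0<\lambda_{1,i},\lambda_{2,i}<1$ and $\gamma_{1,i},\gamma_{2,i}>0$.

We say that the filter *reacquires* if $\liminf_k\|e_k\|=0$ almost surely. It is *lost* if $\|e_k\|\to\infty$ almost surely.

Since $\varphi$ is bounded, the $\sigma_{i,k}$ stay in a fixed interval and $u_k$ is bounded. Each visit of $e_k$ to a given ball is therefore followed by a visit to any given smaller ball with probability at least $c$. By the conditional Borel–Cantelli lemma, reacquisition follows once $\liminf\|e_k\|<\infty$ almost surely.

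Suppose two feedback rules give $e_{k+1}$ the conditional laws $\mathcal N(m_k,Q)$ and $\mathcal N(m_k',Q)$, given $(e_j,\xi_j)_{j\le k}$. The relative entropy of the path laws is
$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)=\tfrac12\,\mathbb E'\sum_k\|Q^{-1/2}(m_k-m_k')\|^2 .\tag{3}$$
The gain $K_k$ converges exponentially to a limit $K$ [14]. By (3), replacing $K_k$ with $K$ preserves almost sure events, and we make this replacement. Then $s_k=(e_k,\sigma_k,\varepsilon_k)$ is a Markov chain with
$$e_{k+1}=Ae_k-AKu_k+w_k .$$
The rest of this section holds for any constant matrix $K$. We call channel $i$ *disconnected* if $u_i$ is computed but not applied.

### B. Behavior of the Saturation Bounds

Let $O_i$ be the observability matrix of $(A,C_i)$. A channel is effectively shut unless $O_ie$ is small.

**Lemma 1.** *Let $\beta>0$. Whichever channels are connected,*
$$\sqrt{\sigma_{i,k}}\le M\vartheta^k+\sum_{j<k}\vartheta^{k-j}Z_j\,\mathrm e^{-\beta\|O_ie_j\|},\tag{4}$$
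*where the $Z_j$ are identically distributed with all moments finite, and $Z_j$ is independent of $\mathcal F_j$. Moreover:*

*(a) For every stopping time $\tau$,*
$$\mathbb E\sum_{k<\tau}\sqrt{\sigma_{i,k}}\le M+M\,\mathbb E\sum_{k<\tau}\mathrm e^{-\beta\|O_ie_k\|}.$$

*(b) Let $t'\le t$, and let $\mathbb P'$ be the law when some channels are disconnected from time $t_0=\lceil\log^2t\rceil$ on. Suppose that w.o.p. under $\mathbb P'$, $\|O_ie_k\|\ge\log^2t$ for these channels and all $k\le t'$. Then their $\mathbb E'\sigma_{i,k}$ are negligible for $t_0\le k\le t'$. So is the total variation distance between $\mathbb P$ and $\mathbb P'$ up to time $t'$.*

*Proof:* The vector $(r_{i,j+l})_{0\le l<n}$ differs from $O_ie_j$ by at most $M(1+\sum_{l<n}(\|w_{j+l}\|+\|v_{j+l}\|))$. Also $\varepsilon_{i,j+n}\ge c\sum_{l<n}r_{i,j+l}^2$. Since $cx^2/4\ge\beta x-M$, we get
$$\mathrm e^{-\varepsilon_{i,j+n}/4}\le Z_j\mathrm e^{-\beta\|O_ie_j\|},$$
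with $Z_j$ an exponential of these noise norms. Iterating (2) and using $\sqrt{\varphi(x)}\le M\mathrm e^{-x/4}$ gives (4). Summation gives (a). Part (b) follows from (4), (3) and Pinsker's inequality. •

The next lemma bounds the activity of channels that all see the same marginal coordinate.

**Lemma 2.** *Let $z\neq0$ be a linear functional of $e$ with $z(Ae)=\pm z(e)$ and $|z|\le M\|O_ie\|$ for every connected channel. Let $Y=Y(s)\ge0$ satisfy*
$$Y_{k+1}\le\vartheta Y_k+M(1+\|w_k\|+\|v_k\|).$$
*Put $\alpha_k=\mathrm e^{-\beta|z_k|}+\sum_i\sqrt{\sigma_{i,k}}$, summing over connected channels. For every sufficiently small $\beta>0$ there is $L$ such that, with $\tau=\min\{k\ge0:|z_k|+Y_k\le L\}$,*
$$\text{(a)}\ \ \mathbb E\sum_{k<\tau}\alpha_k\le M\log(2+Y_0),\qquad \text{(b)}\ \ \mathbb E\sum_{k<t}\alpha_k\le M\sqrt t .$$

*Proof:* (a) Put $\psi_k=\mathrm e^{-\beta|z_k|}$ and $a_k=\alpha_k-\psi_k$. Up to sign, $z_{k+1}$ is $z_k$ plus a correction of size at most $Ma_k$, plus an independent centered Gaussian. Gaussian smoothing multiplies $\mathrm e^{-\beta|z|}$ by a factor whose limit as $|z|\to\infty$ exceeds one. Hence for all large $L_1$, with constants independent of $L_1$,
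$$\mathbb E_k\psi_{k+1}-\psi_k\ge c\psi_k-M\mathrm e^{-\beta L_1}a_k-M\mathbf 1\{|z_k|\le L_1\}.$$
For small $\beta$ we also have $\mathbb E_k[Y_{k+1}\psi_{k+1}]\le\vartheta'Y_k\psi_k+M\psi_k$, with $\vartheta'<1$.

Choose $\delta$ with $\delta M\le c/2$. Then choose $L$ with $\delta(1-\vartheta')(L-L_1)\mathrm e^{-\beta L_1}\ge M$. Before $\tau$, the process $\psi_k-\delta Y_k\psi_k\le1$ has drift at least $\frac c2\psi_k-M\mathrm e^{-\beta L_1}a_k$. By Lemma 1(a), the quantity $X=\mathbb E\sum_{k<\tau\wedge t}\psi_k$ satisfies
$$\tfrac c2X\le1+\delta Y_0+M\mathrm e^{-\beta L_1}(1+X).$$
For large $L_1$ this gives $X\le M(1+Y_0)$, and Lemma 1(a) gives the same bound for $\alpha$. Apply it after $O(\log(2+Y_0))$ steps, when $\mathbb EY\le M$, to obtain (a).

(b) Use (a) with $Y=0$, and replace $z_k$ by $(\pm1)^kz_k$. The expected total absolute correction of $z$ before $\tau$ is at most a constant $M_1$. Let $L_2=L+2M_1+1$. Optional stopping at $\tau\wedge t$ gives, for every $t$,
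$$\mathbb E[z_t;\tau>t]\ge z_0-L-M_1\ge M_1+1\qquad\text{if }z_0\ge L_2 .\tag{5}$$
Let $z_0\in[L_2,L_2+1]$ and $q=\mathbb P(\tau>t)\le\mathbb E[\tau\wedge t]/t$. By Cauchy–Schwarz for the stopped Gaussian walk, the left side of (5) is at most
$$z_0q+M_1+M(q\,\mathbb E[\tau\wedge t])^{1/2}.$$
Therefore $\mathbb E[\tau\wedge t]\ge c\sqrt t$.

A visit to $[-L,L]$ leads to $[L_2,L_2+1]$ with probability at least $c$. The gap to the next visit, truncated at $t$, thus has conditional mean at least $c\sqrt t$. The truncated gaps following visits before time $t$ sum to at most $2t$, so the expected number of these visits is at most $M\sqrt t$. By (a), each visit and the following excursion contribute at most $M$. •

**Lemma 3.** *Let $X_k=\sum_{j<k}\omega^{-j}f(s_j,\xi_j)$, with $f$ bounded and $|\omega|=1$. Suppose $\mathbb E\|X_k\|\le x$ for all initial states and all $k\le t$, where $x\ge1$. Then $\mathbb P(\max_{k\le t}\|X_k\|>jMx)\le3^{-j}$ for all integers $j\ge1$.*

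*Proof:* We have $\mathbb P(\|X_k\|>4x)\le1/4$ from every state. Stopping when $\|X_k\|$ first exceeds $8x$ gives $\frac34\mathbb P(\max_{k\le t}\|X_k\|>8x)\le\frac14$. Iterate with the strong Markov property. •

### C. Stability Analysis

**Assumption 1.** The vectors $d_k$ and $-d_k$ have the same law. If $\rho(A)=1$, no row $C_i$ vanishes on the spectral subspace of the unit-circle eigenvalues of $A$.

The second condition holds for generic $C$ and for all detectable single-output plants.

Suppose for now that $\rho(A)=1$. For the applied corrections, define
$$U_t(\omega)=\sum_{k<t}\omega^{-k}u_k,\qquad U_t^*=\max_\omega\max_{k\le t}\|U_k(\omega)\|,$$
where $\omega$ ranges over the unit-circle eigenvalues of $A$. We use quotients $\zeta=\Pi e$, with $\Pi$ onto and $\Pi A=B\Pi$, of two types.

- *Type O:* $\zeta=\bar v\in\mathbb R^m$, and $B=T$ is orthogonal.
- *Type J:* $\zeta=(\bar x,\bar v)\in\mathbb R^m\times\mathbb R^m$ and $B\zeta=(T(\bar x+\bar v),T\bar v)$, where $T=\pm1$ or $T$ is a planar rotation.

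The noise accumulated in $T^{-t}\bar v_t$ has covariance $t\Sigma+O(1)$, where $\Sigma>0$ commutes with $T$. We choose coordinates in which $\Sigma=I$.

For type O, let $N=\|\bar v\|$ and $\mathcal L=\frac12\Delta$. For type J, let $\mathcal L=\bar v^\top\nabla_{\bar x}+\frac12\Delta_{\bar v}$ and $N=1/G$, where
$$G=\int_0^\infty t^{2m-3/2}p_t\,dt,\qquad p_t=t^{-2m}\exp\Big(-\frac{6\|\bar x\|^2}{t^3}-\frac{6\bar x^\top\bar v}{t^2}-\frac{2\|\bar v\|^2}{t}\Big).$$
This $N$ is smooth and positive off the origin and invariant under $T$. It satisfies $N(h^3\bar x,h\bar v)=hN(\bar x,\bar v)$, so $N\asymp\|\bar x\|^{1/3}+\|\bar v\|$.

Kolmogorov's kernel $p_t$ solves $\partial_tp=\mathcal Lp$. Integration by parts gives $\mathcal LG=-(2m-\frac32)\int_0^\infty t^{2m-5/2}p_t\,dt<0$. By homogeneity,
$$\mathcal L\log N\ge cN^{-2}\ \ \text{(type J)},\qquad \mathcal L\log N=\tfrac{m-2}{2}N^{-2}\ \ \text{(type O)}.\tag{6}$$
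We also use the chain rule $\mathcal L\Psi(\log N)=\Psi'\mathcal L\log N+\frac12\Psi''\|\nabla_{\bar v}\log N\|^2$.

**Lemma 4.** *Fix $a\in(\frac14,\frac12)$ and $0<\delta<1-2a$. Let $h=N(\zeta_0)$ and let $t\le h^{2-\delta}$ be large. Suppose $U_t^*\le Mt^a$ w.o.p. Then $h/2\le N_k\le2h$ for all $k\le t$, on an event $\mathcal E$ of overwhelming probability. If $t=\lfloor h^{2-\delta}\rfloor$ and $f=\Psi(\log N)$, then for some $\epsilon>0$,*
$$\mathbb E[f(\zeta_t)-f(\zeta_0);\mathcal E]=t\,\mathcal Lf(\zeta_0)+O(\Psi_*\,t\,h^{-2-\epsilon}),$$
*where $\Psi_*$ bounds the first three derivatives of $\Psi$ within distance one of $\log h$.*

*Proof:* Work with $T^{-k}\bar x_k/h^3$ and $T^{-k}\bar v_k/h$, which start on the compact set $\{N=1\}$. Diagonalizing $T$ shows that the corrections move $T^{-k}\bar v_k$ by at most $MU_t^*$. The Gaussian sums up to time $t$ are $\tilde O(\sqrt t)$ w.o.p. The rescaled increments are therefore $o(1)$, which proves the first claim.

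Let $t=\lfloor h^{2-\delta}\rfloor$. The rescaled increment of $\bar v$ is a centered Gaussian with covariance $th^{-2}I+O(h^{-2})$, plus $O(h^{2a-1})$. That of $\bar x$ is $th^{-3}\bar v_0+\tilde O(h^{-3\delta/2})$. Taylor's formula gives the main term $t\mathcal Lf$, with error $\Psi_*\tilde O(h^{2a-1}+h^{-3\delta/2})$. Both powers are smaller than $th^{-2}\asymp h^{-\delta}$. •

The following estimate is the main step. It holds uniformly over initial states, including those near intersections of the unobservable subspaces.

**Proposition 1.** *Under Assumption 1 with $\rho(A)=1$, for every $a>1/4$ we have $U_t^*\le t^a$ w.o.p.*

*Proof:* We use induction on the set $I$ of connected channels, the empty set being trivial. By Lemma 3, it suffices to prove $\mathbb E\|U_t(\omega)\|\le Mt^a$ for every $a>1/4$. The induction hypothesis has this consequence:

(†) If Lemma 1(b) applies to some $i\in I$ up to time $t'\le t$, then $U^*_{t'}\le Mt^a$ w.o.p.

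Indeed, under $\mathbb P'$ the first $t_0$ steps contribute $O(\log^2t)$. Afterwards channel $i$ contributes negligibly, and the others form a filter with fewer channels.

Let $\mathcal O_i$ consist of the rows in the row space of $O_i$ that vanish on the stable subspace of $A$. This space is invariant under $A$, and it is nonzero by Assumption 1.

*Case 1: all $\mathcal O_i$, $i\in I$, are the same line.* Let $\bar e$ be $e$ modulo $\bigcap_{i\in I}\ker O_i$. It consists of a coordinate $z$ as in Lemma 2 and a stable part. Let $Y$ be the size of the stable part in a norm for which $A$ is a strict contraction. Together with the variables $\sigma_i,\varepsilon_i$ for $i\in I$, the vector $\bar e$ forms a Markov chain.

Suppose $|z_k|+Y_k\le L$. Given $\mathcal F_k$ and $\xi_k$, the next $(\sigma,\varepsilon)$ is fixed, while $\bar e_{k+1}$ is a nondegenerate Gaussian with bounded mean. We may therefore toss a coin, with a fixed success probability $c\le1/2$, such that on success $\bar e_{k+1}$ is uniform on the unit ball. Let $\tau'$ be the time just after the first success.

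After a failure, $\log(2+Y_{k+1})$ has bounded mean, so Lemma 2(a) applies to each of a geometric number of attempts. Negating $\bar e$ and all future noises preserves $(\sigma,\varepsilon)$ and negates every $u_k$. Hence
$$\mathbb E\sum_{k<\tau'}\alpha_k\le M\log(2+Y_0),\qquad \mathbb E[u_k;\,k\ge\tau']=0 .\tag{7}$$
In particular, $\|\mathbb EU_t(\omega)\|\le M\log(2+Y_0)$. Expand the square and apply this bound from time $k+1$. If $Y_0\le Mt$, Lemma 2(b) then gives
$$\mathbb E\|U_t(\omega)\|^2\le M\sum_{k<t}\mathbb E[\alpha_k\log(2+Y_{k+1})]\le M\sqrt t\,\log(2+t).\tag{8}$$

For general $Y_0$, let $\check e$ be the stable component of $e$. Let $t'$ be the last $k\le t$ with $\|O_iA^k\check e_0\|>t$ for some $i\in I$. If there is none, (8) applies. Otherwise $\|O_iA^k\check e_0\|\ge ct$ for this $i$ and all $k\le t'$, because the stable dynamics modulo $\ker O_i$ is power bounded.

The difference $\check e_k-A^k\check e_0$ has uniformly bounded moments, and $\|O_ie\|\ge c\|O_i\check e\|$. Thus (†) applies up to time $t'$. If $t'<t$, then $Y_{t'+1}\le Mt$ w.o.p., and (8) handles the remaining time.

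*Case 2: otherwise.* Either some $\mathcal O_i$ contains an invariant plane, or two of the $\mathcal O_i$ are distinct lines and span one. This plane gives a two-dimensional quotient $\zeta$ of type O or J.

Fix $a,\delta$ as in Lemma 4, and let $t\le h^{2-\delta}$ be large, with $h=N(\zeta_0)$. We claim that (†) applies up to time $t$. In the first alternative, disconnect channel $i$. The induction hypothesis and Lemma 4 give $\|O_ie_k\|\ge cN_k\ge ch/2$ w.o.p. In the second, one of the two coordinates has modulus at least $ch$, and we disconnect its channel. That modulus changes by $o(h)$ w.o.p. This proves the claim.

Now let $f=N^{2a+\delta}$. By (6), $\mathcal Lf\ge cN^{2a+\delta-2}$. Given a large horizon $t$, put $h_*=t^{1/(2-\delta)}$ and $\tilde f=\min(f,(2h_*)^{2a+\delta})$. Cut time into blocks as follows, with $h_0$ a large constant.

- From $N=h\in[h_0,h_*)$, run $\lfloor h^{2-\delta}\rfloor$ steps. By Lemma 4, $\tilde f$ increases in mean by at least $ch^{2a}$. By (†), the block's own $U^*$ has mean at most $Mh^{2a}$.
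- From $N<h_0$, run until $N\ge2h_0$. This takes bounded mean time and increases $\tilde f$ by at least $c$.
- From $N\ge h_*$, run one last block of length $t$. By (†), its $U^*$ has mean at most $Mt^a$.

In the first two kinds of block, the mean of $U^*$ is at most a constant times the mean increase of $\tilde f$. Summing over blocks yields
$$\mathbb E\|U_t(\omega)\|\le Mt^{(2a+\delta)/(2-\delta)}+Mt^a .$$
Both exponents tend to $1/4$ as $a\downarrow1/4$ and $\delta\downarrow0$. •

We need one more tool, a Foster–Lamperti test that allows an auxiliary stable variable.

**Lemma 5.** *Let $N\ge0$ be a continuous function of a nonzero linear image $\zeta$ of $e$, tending to infinity with $\|\zeta\|$. Let $W=W(s)\ge0$ satisfy*
$$W_{k+1}\le\vartheta W_k+M(1+N_k^{2/3}+\|v_k\|+\|w_k\|).\tag{9}$$
*Call a state regular if $W\le2N$. Suppose that from each regular state with $h=N$ large, there are $t\in[h,h^2]$ and an event $\mathcal E$ of overwhelming probability such that $h/2\le N_k\le2h$ on $\mathcal E$ for $k\le t$, and*
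$$\mathbb E[\Psi(\log N_t)-\Psi(\log h);\mathcal E]\le-1/h .$$

*(a) If $\Psi(x)=\log x$, $\|e\|\le M(N+W)$ and $N_{k+1}\le N_k+M(1+\|w_k\|)$, the filter reacquires.*

*(b) If $\Psi(x)=1/x$ and (9) holds without $\|w_k\|$, the filter is lost.*

*Proof:* By (9), we may shrink $\mathcal E$ negligibly so that $W_t\le N_t$ on it.

(a) Let $\Lambda=\max(N,W,3)$. From a regular state with large $\Lambda$, the block lowers $\log\log\Lambda$ in mean. The contribution of $\mathcal E^c$ is negligible by Cauchy–Schwarz. From an irregular state with large $\Lambda$, one step shrinks $\Lambda$ by a fixed factor, except with probability negligible in $\Lambda$. Thus $\log\log\Lambda$ is a nonnegative supermartingale along blocks while $\Lambda$ is large. It follows that $\liminf\Lambda_k<\infty$ almost surely.

(b) Fix a large $h_0$, and run successive blocks from a regular state with $N\ge h_0^2$. Declare failure if some $\mathcal E$ fails or a block ends with $N<h_0$. The process equal to $1/\log N$ before failure and to $1/\log h_0$ afterwards is a supermartingale. Before failure, its drift per block is at most $-1/(2h)$. Hence failure has probability at most $1/2$. Without failure, $\sum1/h<\infty$ over the blocks, so $N_k\to\infty$.

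While the state is irregular and $W$ is large, $W$ contracts in mean. Every state therefore leads almost surely either to a regular state with $N\ge h_0^2$ or to a fixed bounded set of $(N,W)$. From the latter, one Gaussian step reaches the former with probability at least $c$. So $\mathbb P(N_k\to\infty)\ge c$ from every state, and Lévy's zero–one law makes this probability one. •

**Theorem 1.** *Under Assumption 1 and for every tuning, the filter reacquires if $A$ is power bounded and has at most two unit-circle eigenvalues, counted with multiplicity. Otherwise it is lost.*

*Further, if $\rho(A)=1$ and $m_*$ is the size of the largest Jordan block on the unit circle, then almost surely*
$$\|\hat x_k\|=O(k^{m_*-3/4+\epsilon})\quad\text{for every }\epsilon>0 .\tag{10}$$

*Proof:* If $\rho(A)<1$, then $\sup_k\mathbb E\|e_k\|<\infty$, and Fatou's lemma gives reacquisition.

If $\rho(A)>1$, an unstable modal coordinate satisfies $|z_{k+1}|\ge\rho(A)|z_k|-M(1+\|w_k\|)$. It diverges with probability at least $1/2$ once it is large, and one step makes it large with probability at least $c$. Lévy's zero–one law shows that the filter is lost.

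Let $\rho(A)=1$. By Proposition 1, Lemma 4 applies to every quotient of type O or J. If $A$ is power bounded, its unit-circle part is of type O, with $m$ the number of unit-circle eigenvalues. Otherwise $A$ has a quotient of type J.

For type O with $m\le2$, (6) gives $\mathcal L\log\log N\le-c/(N\log N)^2$ for large $N$. Apply Lemma 5(a), with $W$ a contracting norm of $\check e$. In all other cases, (6) gives the same bound for $\mathcal L(1/\log N)$. Apply Lemma 5(b) with $W=0$.

Finally, Proposition 1 and Borel–Cantelli give $U_k^*=O(k^{1/4+\epsilon})$ almost surely. By (3), this also holds for the original gains $K_k$. Abel summation in $\hat x_k=A^k\hat x_0+\sum_{j<k}A^{k-j}K_ju_j$ gives $\|\hat x_k\|=O(k^{m_*-1}(1+U_k^*))$, which is (10). •

The state $x_k$ fluctuates on the larger scale $k^{m_*-1/2}$. By (10), the filter is therefore asymptotically no better than open-loop prediction on these plants. Even when it reacquires, $\|e_k\|\to\infty$ in probability.

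**Remark 1.** Under Assumption 1, a scalar random walk, a planar random walk and one undamped oscillator are reacquired. A constant-velocity target is lost. So is the robot of [1] at zero speed with real-valued heading, for which $A=C=I_3$. This does not contradict [1, Theorem 2]. Since $u_k$ is bounded, letting $\|e_0\|\to\infty$ in that theorem's exponential estimate shows that it can hold for all initial errors only if $\rho(A)<1$. •

## III. IS-EKF under Asymmetric Outliers

The outliers in the example of [1] are one-sided. We now drop the symmetry assumption and study the borderline plant $A=I_2$.

### A. The Bias of One Channel

Let $\mathbf k_i$ be the $i$-th column of $K$, and let $\kappa_i=C_i\mathbf k_i$. When only channel $i$ is connected, $z=C_ie$ and that channel's $(\sigma,\varepsilon)$ form a chain. Dropping the index $i$ and writing $w_k$ for $C_iw_k$, it reads
$$z_{k+1}=z_k-\kappa u_k+w_k,\qquad r_k=z_k+\xi_k .\tag{11}$$
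Lemma 2 applies to it with
$$Y=(\sqrt\varepsilon-M_0|z|)^+,\qquad M_0=\sqrt{\gamma_2}/(1-\sqrt{\lambda_2}).$$
For a state $s$ of this chain, put $\bar u(s)=\mathbb E_su_0$ and $\ell(s)=\mathbb E_s|z_1|-|z|$. Both are $O(\alpha)$.

**Lemma 6.** *The limit*
$$b=\lim_{t\to\infty}\frac{\mathbb E\sum_{k<t}u_k}{\mathbb E|z_t|}$$
*exists, does not depend on the initial state, and satisfies $|\kappa b|<1$. For all $t$,*
$$\Big|\mathbb E\sum_{k<t}(\bar u-b\ell)(s_k)\Big|\le M\log(2+Y_0).\tag{12}$$

*Proof:* The set $\mathcal B=\{|z|+Y\le L\}$ is hit almost surely. Otherwise $\sum\alpha_k<\infty$ by Lemma 2(a), so the corrections are summable while $|z_k|\to\infty$. This contradicts the recurrence of the Gaussian walk.

Next we show that for some $n_0$, the $n_0$-step laws from $\mathcal B$ all dominate $c\nu$, for one probability measure $\nu$. The successive $r_k$ and $z_{k+1}$ have joint densities bounded below on compact sets. Very small innovations bring $(\sigma,\varepsilon)$ as close to $(0,0)$ as desired by time $n_0-2$. Use the last two innovations to place $(\varepsilon_{n_0-1},\varepsilon_{n_0})$ in $(\frac14,\frac12)\times(1,2)$. Since $\varphi'>0$ on $[\frac14,\frac12]$, the pair $(\sigma_{n_0},\varepsilon_{n_0})$ then has a density bounded below on a fixed rectangle. Take $\nu$ uniform on this rectangle times $\{|z|\le1\}$.

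We use the standard splitting construction [12, Sec. VII.3]. Start a trial of $n_0$ steps whenever the chain is in $\mathcal B$ and no trial is running. Each trial succeeds with probability $c$. Let $\tau_1<\tau_2<\cdots$ be the ends of the successful trials. The chain from $\tau_j$ on has law $\mathbb P_\nu$ and is independent of $\tau_j$. The formula
$$\mathfrak m(\phi)=\mathbb E_\nu\sum_{k<\tau_1}\phi(s_k)$$
defines the invariant measure, which is unique up to a factor.

Lemma 2(a), applied to a geometric number of trials, gives $\mathbb E\sum_{k<\tau_1}\alpha_k\le M\log(2+Y_0)$. The same bound holds for the sum from $t$ to the next $\tau_j$. Indeed, a running trial ends within $n_0$ steps, and $\sup_k\mathbb E\log(2+Y_k)\le M\log(2+Y_0)$. Summing over the cycles that begin before $t$ gives, for $\phi=O(\alpha)$,
$$\mathbb E\sum_{k<t}\phi(s_k)=n_t\,\mathfrak m(\phi)+O(\log(2+Y_0)),\qquad n_t=\sum_j\mathbb P(\tau_j<t)\to\infty .\tag{13}$$

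Infinitely many excursions from the interval in (5) begin above $L_2$. By (5), each contributes at least one to $\mathbb Ez_t^+$ at all later times. Thus $\mathbb Ez_t^+\to\infty$, and likewise $\mathbb Ez_t^-\to\infty$. The drifts of $z^\pm$ are $(\ell\mp\kappa\bar u)/2$, so (13) gives $\mathfrak m(\ell)>|\kappa\,\mathfrak m(\bar u)|$. All claims now follow from (13), with $b=\mathfrak m(\bar u)/\mathfrak m(\ell)$. •

We write $b_i$ for the *bias* of channel $i$. Negating that channel's outliers negates $b_i$, so symmetric outliers give $b_i=0$.

### B. Stability Analysis

Choose state coordinates in which $Q=I$. This leaves $\kappa_i$ and $b_i$ unchanged. With $\operatorname{sgn}0=0$, define
$$\Omega(x)=\prod_{j=1}^p\big(1-\kappa_jb_j\operatorname{sgn}(C_jx)\big)>0,\qquad 
S=\sum_{i=1}^p\ \sum_{\|\mathbf a\|=1,\ C_i\mathbf a=0}b_i\|C_i\|\,\Omega(\mathbf a)\,\mathbf a^\top\mathbf k_i .$$
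Each channel pushes the error in the direction $-b_i\mathbf k_i$ near the line $C_ie=0$. The number $S$ is a weighted sum of the inward components of these pushes.

**Theorem 2.** *Let $A=I_2$, and let the rows of $C$ be pairwise linearly independent. For every tuning and every bounded i.i.d. outlier sequence, the filter reacquires if $S\ge0$ and is lost if $S<0$.*

*Proof:* Let $\theta$ be the polar angle, and put $\Theta=-2S/\int_0^{2\pi}\Omega\,d\theta$. There is a continuous $2\pi$-periodic function $g$ with $g''=\Theta$ between the $2p$ rays, and with counterclockwise jumps
$$[\Omega g']=2b_i\|C_i\|\,\Omega(\mathbf a)\,\mathbf a^\top\mathbf k_i\tag{14}$$
at the ray $\mathbf a$ of line $i$. Indeed, the choice of $\Theta$ makes $\Omega g'$ periodic, and its additive constant can be chosen to make $\int g'=0$.

Put $F=\log\|e\|+g(\theta)$, $N=\mathrm e^F$ and $W=\max_i\varepsilon_i^{1/3}$. Then $N\asymp\|e\|$ is Lipschitz, and (9) holds without $\|w_k\|$. Let $V=\Psi(F)$, where $\Psi(x)=\log x$ if $S\ge0$ and $\Psi(x)=1/x$ if $S<0$. Off the rays and for large $N$,
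$$\Delta V=\frac{\Theta\Psi'(F)+(1+g'^2)\Psi''(F)}{\|e\|^2}\le-\frac{c}{(N\log N)^2}.\tag{15}$$

*Reduction to one channel.* Start from a regular state with $N=h$ large, and let $t=\lfloor h^{3/2}\rfloor$. Let the nearest ray $\mathbf a$ belong to line $i$, and disconnect all other channels from time $t_0$ on. By Lemmas 2(b) and 3, w.o.p. the error moves by $\tilde O(\sqrt l)$ in every window of length $l\le t$. Hence $|C_je_k|\ge ch$ for $j\ne i$, and Lemma 1(b) justifies the disconnection.

Let $\mathcal E$ be the event that these displacement bounds hold. We discard its negligible complement below. Formally, the smooth functions that follow are extended beyond the region visited on $\mathcal E$ with the same derivative bounds.

*One step.* Write $z=C_ie$, and drop the index on $b$ and $\kappa$. Let $V^\pm$ be the smooth extensions of $V$ from the sides $\pm z>0$ of the ray. Then
$$V=V_0+|z|V_1,\qquad V_0=\frac{V^++V^-}2,\qquad V_1=\frac{V^+-V^-}{2z}.$$
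Derivatives of $V^\pm$ of order $j\le3$ are $O(h^{-j})$. Also $V_1=O(h^{-1})$ and $\nabla V_1=O(h^{-2})$.

Let $\mathbf a^\perp$ be the counterclockwise unit normal to the ray. On the ray,
$$V_1=\frac{\Psi'}{\|e\|}\,\frac{g'_+-g'_-}{2\|C_i\|},\qquad \nabla V_0=\frac{\Psi'}{\|e\|}\Big(\mathbf a+\frac{g'_++g'_-}{2}\,\mathbf a^\perp\Big).$$
Since $\mathbf k_i^\top\mathbf a^\perp=\kappa\operatorname{sgn}(C_i\mathbf a^\perp)/\|C_i\|$, condition (14) says exactly that $V_1=bJ$ on the ray, where $J=\mathbf k_i^\top\nabla V_0$. Off the ray, $V_1=bJ+O(|z|h^{-2})$.

For $\varsigma=\operatorname{sgn}z_k$, we have
$$V(e_{k+1})=V^\varsigma(e_{k+1})+(|z_{k+1}|-\varsigma z_{k+1})V_1(e_{k+1}).$$
Up to $O(h^{-2}\alpha_k+h^{-3})$, Taylor's formula gives the first term the conditional mean
$$V+\tfrac12\Delta V-\bar u\,\big(J+\varsigma\kappa V_1+|z_k|\mathbf k_i^\top\nabla V_1\big),$$
and the second term has conditional mean $(\ell+\varsigma\kappa\bar u)V_1$. Therefore
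$$\mathbb E_kV(e_{k+1})-V(e_k)=\tfrac12\Delta V(e_k)+J(e_k)(b\ell-\bar u)(s_k)+O\big(h^{-2}(1+|z_k|)\alpha_k+h^{-3}\big).\tag{16}$$

*Summation.* The first $t_0$ steps change $V$ by $\tilde O(h^{-1})$. Multiply (4), taken with a larger $\beta$, by $|z_k|\le|z_j|+\tilde O(k-j)$. With Lemma 2(b), this gives
$$\mathbb E\sum_{t_0\le k<t}(1+|z_k|)\alpha_k=\tilde O(\sqrt t).$$
The remainders in (16) thus sum to $\tilde O(h^{-5/4})$.

Cut $[t_0,t)$ into windows of length $\lfloor h^{5/4}\rfloor$, and freeze $J$ at the start of each. Freezing costs $\tilde O(h^{5/8}h^{-2}\sqrt t)=\tilde O(h^{-5/8})$. Because the initial state is regular, $\mathbb E\log(2+Y_k)=O(\log h)$. By (12), each frozen window contributes $\tilde O(h^{-1})$, and all windows together contribute $\tilde O(h^{-3/4})$. Using (15),
$$\mathbb E[V(e_t)-V(e_0);\mathcal E]\le-c\,h^{-1/2}\log^{-2}h+\tilde O(h^{-5/8})\le-1/h .$$
Lemma 5 completes the proof. •

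## IV. Application Example

Consider planar localization with $A=C=I_2$ and diagonal $R$. Without outliers, the filter reacquires by Theorem 1. The next result shows how little is needed to change this.

**Theorem 3.** *In this setting, for every tuning, the filter is lost if $b_1b_2Q_{12}<0$ and reacquires otherwise.*

*Further, suppose $d_{i,k}$ equals $\mu_i$ with probability $\eta_i$ and is zero otherwise. For fixed $\mu_i$, as $\eta_i\to0$,*
$$b_i=\eta_i\big(B_i(\mu_i)+o(1)\big),$$
*where $B_i$ is odd, real analytic, and positive for large positive arguments.*

*Proof:* In the coordinates of Section III-B, let $\mathbf a_i$ be the unit vector with $C_i\mathbf a_i=0$ and $C_{3-i}\mathbf a_i>0$. Then
$$S=-2b_1b_2\big(\kappa_2\|C_1\|\mathbf a_1^\top\mathbf k_1+\kappa_1\|C_2\|\mathbf a_2^\top\mathbf k_2\big).$$
In the original coordinates, the steady-state prediction covariance $P$ satisfies $K=P(P+R)^{-1}$ and $Q=KP$. Thus
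$$Q^{-1}K=P^{-1},\qquad Q^{-1}=P^{-1}+P^{-1}RP^{-1}.$$
The first identity shows that both $\mathbf a_i^\top\mathbf k_i$ have the sign of $(P^{-1})_{12}$. Since $R$ is diagonal, the second shows that this is the sign of $-Q_{12}$. Also $\kappa_i=1-R_{ii}[(P+R)^{-1}]_{ii}\in(0,1)$. So $S$ has the sign of $b_1b_2Q_{12}$, and Theorem 2 gives the first claim.

For the second claim, we work with the chain (11), where $0<\kappa<1$.

*Step 1: the total future correction.* For the outlier-free chain, let $\chi_t(s)=\mathbb E_s\sum_{k<t}u_k$. By (7) with $Y=0$, these functions are uniformly bounded and converge to a function $\chi$ that is odd in $z$. Their Gaussian smoothings, such as $\bar\chi(z,\sigma,\varepsilon)=\mathbb E\chi(z+w,\sigma,\varepsilon)$, are uniformly Lipschitz in $z$.

With $\underline\varepsilon=\min(\varepsilon,\varepsilon')$ and $\beta$ small, we claim that
$$|\chi(z,\sigma,\varepsilon)-\chi(z,\sigma',\varepsilon')|\le M|\sigma-\sigma'|^{1/2}+M|\varepsilon-\varepsilon'|^{1/2}\Big(\mathrm e^{-\underline\varepsilon/4}+\frac{\mathrm e^{-2\beta|z|}}{(1+\underline\varepsilon)^{3/8}}\Big).\tag{17}$$
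Run the chain from the first state, and feed its innovations also to $(\sigma',\varepsilon')$. By the Lipschitz property, the difference of the two values of $\chi_t$ equals the expected difference of $\chi_{t-1}$ one step later, up to $M|\sigma-\sigma'|^{1/2}$. Iterating bounds the left side of (17) by
$$M\,\mathbb E\sum_k|\sigma_k-\sigma_k'|^{1/2}\le M|\sigma-\sigma'|^{1/2}+M\sum_k\big(\lambda_2^k|\varepsilon-\varepsilon'|\big)^{1/2}\,\mathbb E\,\mathrm e^{-\min(\varepsilon_k,\varepsilon_k')/4}.$$
For $k\ge1$, we have $\min(\varepsilon_k,\varepsilon_k')\ge\lambda_2^k\underline\varepsilon+\gamma_2r_{k-1}^2$. Now use
$$\mathrm e^{-\lambda_2^k\underline\varepsilon/4}\le M\lambda_2^{-3k/8}(1+\underline\varepsilon)^{-3/8},\qquad \mathbb E\,\mathrm e^{-\gamma_2r_{k-1}^2/4}\le M\mathrm e^{-2\beta|z|+M\beta k}.$$
The series converges for small $\beta$, which proves (17). The same bound holds for $\bar\chi$.

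*Step 2: expansion in $\eta$.* For a given measurement error $\xi$, put $u^\xi=\mathrm{sat}_{\sqrt\sigma}(z+\xi)$ and $\varepsilon^\xi=\lambda_2\varepsilon+\gamma_2(z+\xi)^2$. With $\sigma_1=\lambda_1\sigma+\gamma_1\varphi(\varepsilon)$, define
$$D(s,\xi)=u^\xi+\bar\chi(z-\kappa u^\xi,\sigma_1,\varepsilon^\xi)-\chi(s).$$
By the definition of $\chi$, $\mathbb ED(s,v)=0$. Applying (17) to $D(s,\xi)-D(s,v)$ and averaging over $v$ gives
$$|D(s,\xi)|\le M\mathrm e^{M|\xi|}\alpha(s).$$

For the chain with outlier probability $\eta$, the process $\sum_{j<k}u_j+\chi(s_k)$ has drift $\eta D_\mu(s_k)$, where $D_\mu=\mathbb ED(\cdot,\mu+v)$. Since $\chi$ is bounded, (13) gives
$$b=\eta\,\mathfrak m_\eta(D_\mu)/\mathfrak m_\eta(\ell),$$
where $\mathfrak m_\eta$ is that chain's invariant measure.

To pass to the limit, use the outlier-free splitting for all $\eta$, counting a trial as successful only if it contains no outlier. The constants in Lemma 2 are uniform in $\eta$. A cycle agrees with the outlier-free cycle unless an outlier arrives during it, and the probability $q_\eta$ of this tends to zero.

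By Lemma 2(a) and Cauchy–Schwarz, the expected sum of $\alpha$ over the rest of the cycle after the first outlier is $O(\sqrt{q_\eta})$. Here we use that $Y_k$ has uniformly bounded second moments given the outlier sequence. For the outlier-free cycle, the corresponding sum tends to zero by dominated convergence. Thus $\mathfrak m_\eta(\phi)\to\mathfrak m_0(\phi)$ for $\phi=O(\alpha)$.

Moreover $\ell=\ell_0+O(\eta\alpha)$, where $\ell_0$ is its outlier-free version. The expansion therefore holds with
$$B(\mu)=\frac{\mathbb E\,\Xi(\mu+v)}{\mathfrak m_0(\ell_0)},\qquad \Xi(\xi)=\mathfrak m_0(D(\cdot,\xi)).$$
By uniqueness, $\mathfrak m_0$ is symmetric in $z$, so $\Xi$ and $B$ are odd. The function $B$ is analytic because it is a Gaussian convolution of an exponentially bounded function. It remains to show that $\Xi$ has a positive limit at $+\infty$.

*Step 3: large outliers.* We have $2\Xi(\xi)=\mathfrak m_0(D(\cdot,\xi)-D(\cdot,-\xi))$. Replace $\varepsilon^{-\xi}$ by $\varepsilon^\xi$ in the second term. These two values differ by $4\gamma_2|z|\xi$. By (17), the error is at most
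$$M\xi^{-1/4}\mathrm e^{-\beta|z|}\ \ \text{ if }|z|\le\xi/2,\qquad M|z|\big(\mathrm e^{-\lambda_2\varepsilon/4}+\mathrm e^{-2\beta|z|}\big)\ \ \text{ otherwise}.$$
The last function is $\mathfrak m_0$-integrable, because its mean after one step is $O(\alpha)$ and $\mathfrak m_0$ is invariant. The integrated error thus tends to zero. The remaining integrand is
$$u^\xi-u^{-\xi}+\bar\chi(z-\kappa u^\xi,\sigma_1,\varepsilon^\xi)-\bar\chi(z-\kappa u^{-\xi},\sigma_1,\varepsilon^\xi),\tag{18}$$
which is dominated by $M\sqrt\sigma$.

To find its limit, fix $l<j-1$ and let $\varepsilon\to\infty$. Then $\sigma_k\to\lambda_1^k\sigma$ for $k\le j$. The Markov property, (17) and the Lipschitz property give
$$\chi(z,\sigma,\varepsilon)=\mathbb E\sum_{k<l}u_k+\mathbb E\,\bar\chi\big(z_l+w_l+\dots+w_{j-2},\,0,\,\lambda_2^j\varepsilon\big)+O(\lambda_1^{l/2})+o(1).$$
Since $\bar\chi$ is odd and bounded, the second term is $O(\mathbb E|z_l|/\sqrt{j-l-1})$. Let $j\to\infty$ and then $l\to\infty$. It follows that $\chi(z,\sigma,\varepsilon)$ converges to the expected total correction of the chain with deterministic bounds $\sigma_k=\lambda_1^k\sigma$.

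Consequently, $\kappa$ times (18) tends to the expected final gap between two such chains. They share their noises and start $2\kappa\sqrt\sigma$ apart. The map $x\mapsto x-\kappa\,\mathrm{sat}(x+v)$ is nondecreasing, so the gap stays nonnegative. With positive probability, both chains saturate on the same side for the first $l$ steps, and the gap is unchanged. Afterwards it changes by at most $M\lambda_1^{l/2}$. The expected final gap is therefore positive whenever $\sigma>0$. Dominated convergence gives $\lim_{\xi\to\infty}\Xi(\xi)>0$. •

**Corollary 1.** *In the setting of Theorem 3, suppose $Q_{12}\ne0$. For every tuning and every $\delta>0$, there are outlier sizes $0<|\mu_i|<\delta$ and probabilities $0<\eta_i<\delta$ for which the filter is lost. It reacquires if the outliers of either one sensor are removed or have their sign reversed.*

*Proof:* Each $B_i$ is analytic, odd and not identically zero. We can thus choose arbitrarily small $\mu_i$ with $B_1(\mu_1)B_2(\mu_2)Q_{12}<0$, and then take the $\eta_i$ small. Removing one sensor's outliers makes its bias zero, and reversing them negates it. •

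**Remark 2.** For large positive outliers on both sensors, once they are sufficiently rare, Theorem 3 says that the filter is lost exactly when the two process noises are negatively correlated. •

**Remark 3.** These are long-run statements. They do not estimate the time to the first loss of lock, which may be very long for a good tuning. Loss also refers to the whole error vector, and single coordinates may still return to zero. •

## V. Conclusion

For linear Gaussian plants with bounded symmetric i.i.d. outliers, and sensors satisfying Assumption 1, the IS-EKF reacquires exactly when the plant is power bounded with at most two unit-circle eigenvalues. No tuning changes this threshold. For the planar random walk with pairwise non-parallel sensors, asymmetric outliers lead to the criterion $S\ge0$, which arbitrarily weak contamination can violate. Nonlinear plants, marginal plants with sensors that see only decaying modes, and asymmetric outliers on other marginal plants are not covered.
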